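\documentclass[pre,twocolumn,amsmath,amssymb]{revtex4-2}

\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Dulac identity for the Bautin point of rock-paper-scissors\\ with a mate-finding Allee term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the cyclically symmetric rock-paper-scissors replicator equation with a mate-finding Allee term at constant total density. Kuperman located its Hopf curve and a nondegenerate Bautin point, using computer algebra for the first Lyapunov coefficient and a Lyapunov function of degree six for the sign of the second. We replace both calculations by one identity between cubic polynomials in a single variable. The identity gives the divergence of the flow, weighted by a power of the product of the frequencies, along the whole Hopf curve, and both coefficients can be read from it in closed form. We also prove the stability criterion for the heteroclinic cycle when the open edges carry no equilibria and, when the win and loss payoffs add up to at least two, the existence of stable and unstable limit cycles in the corresponding parameter regions. The same identity locates the Bautin point when the crowding is shared.
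\end{abstract}

\maketitle

\section{Introduction}

With three strategies and linear payoffs, the replicator equation has no limit cycles~\cite{Zeeman1980,HofbauerSigmund1998}. They do appear in rock-paper-scissors (RPS) once the model includes mutations~\cite{Mobilia2010,ToupoStrogatz2015} or interactions among three players~\cite{GriffinWu2023}. In such models the Hopf bifurcation is easy to locate. The laborious step is to find the Lyapunov coefficients, which decide how many small cycles are born and whether they attract.

Our starting point is the recent work of Kuperman~\cite{Kuperman2026}, who added to the payoff of a strategy of frequency $u$ the demographic rate
\begin{equation}
\varphi(u)=\frac{u(1-u)}{u+a},\qquad a>0,
\end{equation}
which accounts for mate finding and crowding. The main result of that work concerns RPS: the Hopf bifurcation turns from subcritical to supercritical at a nondegenerate Bautin point with $a=2/3$, and limit cycles of both stabilities exist. The proof rests on two calculations that are reported but not displayed. The first Lyapunov coefficient $\ell_1$ is obtained by computer algebra from the general formula of Ref.~\cite{Kuznetsov2004}, and the sign of the second, $\ell_2$, from a sixth-degree Lyapunov function built in exact arithmetic. We know of no other proof.

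Here we give a proof that can be checked by hand. Its tools are known. Zero-sum replicator dynamics with an interior equilibrium preserves a weighted volume~\cite{AkinLosert1984,HofbauerSigmund1998}, products of powers of the variables are the usual Dulac functions of population dynamics~\cite{HofbauerSigmund1998}, and the relation between the leading terms of the divergence and the Lyapunov coefficients is treated by Grau and Llibre~\cite{GrauLlibre2015}. What we add is a choice of weight for which the divergence takes the explicit form~\eqref{eq:key}, with one term that gives $\ell_1$ and another that gives $\ell_2$.

We begin with the model and the precise statement (Sec.~\ref{sec:model}). Next we compute the weighted divergence and relate it to the Lyapunov coefficients (Sec.~\ref{sec:general}). The proof occupies Sec.~\ref{sec:rps}, where the simplification concerns the Hopf curve. For the boundary and the large cycles we follow the route of Ref.~\cite{Kuperman2026}, and we supply a step that is asserted there without proof, the absence of other interior equilibria. We close by applying the identity to shared crowding (Sec.~\ref{sec:crowd}).

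\section{Model}
\label{sec:model}

\subsection{Equations}

The frequencies $\x=(x_1,x_2,x_3)$ evolve on the simplex according to
\begin{equation}
\begin{split}
\dot x_i&=x_i(f_i-\bar f),\qquad \bar f=\textstyle\sum_jx_jf_j,\\
f_i&=\varphi(x_i)+wx_{i-1}-lx_{i+1},
\end{split}
\label{eq:rep}
\end{equation}
with indices modulo 3. We fix $w+l>0$ and take $a$ and $\delta=w-l$ as parameters. The deviations from the barycenter $\bar\x$ add up to zero, so they define a complex coordinate $z$ through
\begin{equation}
v_j=x_j-\tfrac13=\mathrm{Re}\big(z\,e^{-2\pi\ii j/3}\big).
\label{eq:z}
\end{equation}
In this coordinate
\begin{equation}
\textstyle\sum_jv_j^2=\frac32|z|^2,\qquad\sum_jv_j^4=\frac98|z|^4.
\label{eq:sums}
\end{equation}

Suppose that the linear part of the flow is $\dot z=\ii\omega z$ with $\omega>0$. By the normal form theorem~\cite{Kuznetsov2004}, there is an analytic local coordinate $z+O(|z|^2)=re^{\ii\theta}$ in which
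\begin{equation}
\dot r=\omega\,(\ell_1r^3+\ell_2r^5)+O(r^6).
\label{eq:nf}
\end{equation}
This defines the first Lyapunov coefficient $\ell_1$ and, when $\ell_1=0$, the second one $\ell_2$. We will only need the existence of this coordinate.

On the edge $x_3=0$, the frequency $u=x_2$ obeys $\dot u=u(1-u)U(u)$, with
\begin{equation}
U(u)=w(1-u)+lu+\varphi(u)-\varphi(1-u).
\end{equation}
If $U>0$ on $[0,1]$, the vertices $\mathbf e_i$ are saddles with eigenvalues $w>0$ and $-l<0$, and the boundary is a heteroclinic cycle.

\subsection{Statement of the result}

We prove the following four statements.

(i) The eigenvalues at $\bar\x$ are $\frac16(\delta_H-\delta)\pm\ii\omega$, where
\begin{equation}
\delta_H(a)=\frac{2(3a-1)}{(1+3a)^2},\qquad\omega=\frac{\sqrt3\,(w+l)}{6}.
\label{eq:hopf}
\end{equation}

(ii) On the Hopf curve $\delta=\delta_H(a)$,
\begin{equation}
\ell_1=\frac{27\sqrt3}{w+l}\,\frac{a(1+a)(2-3a)}{2(1+3a)^4}.
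\label{eq:l1}
\end{equation}
The bifurcation is subcritical for $a<2/3$ and supercritical for $a>2/3$. The point $B=(a,\delta)=(\frac23,\frac29)$ is a nondegenerate Bautin point, with
\begin{equation}
\ell_2=-\frac{25\sqrt3}{54\,(w+l)}<0.
\label{eq:l2}
\end{equation}

(iii) Let $U>0$ on $[0,1]$. The heteroclinic cycle is attracting for $\delta<0$ and repelling for $\delta>0$. For $\delta=0$ it is attracting if $\mathcal I<0$ and repelling if $\mathcal I>0$, where
\begin{equation}
\mathcal I=\int_0^1\frac{1-a-6u(1-u)}{(u+a)(1+a-u)\,U(u)}\,\dd u.
\label{eq:I}
\end{equation}

(iv) Let $w+l\ge2$, which includes the normalization $w+l=2$ of Ref.~\cite{Kuperman2026}. There is a stable limit cycle if $0<\delta<\delta_H$. There is an unstable one if $\delta_H<\delta<0$, and also if $\delta=0$, $a<1/3$, and $\mathcal I<0$.

A limit cycle means an isolated periodic orbit, and we call it stable (unstable) if it attracts (repels) on both sides.

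Equation~\eqref{eq:l1} coincides with the formula printed in Ref.~\cite{Kuperman2026}. Our coordinate~\eqref{eq:z} corresponds to a critical eigenvector of squared norm $1/2$ in the variables $(x_1,x_2)$. With the unit eigenvector named in that reference we find twice this value, which affects no conclusion.

\section{General properties}
\label{sec:general}

We set
\begin{equation}
\begin{aligned}
s&=\tfrac12(w+l),&\gamma&=1+\tfrac12\delta,\\
k&=a(1+a),&b&=a+\tfrac13.
\end{aligned}
\end{equation}
Then $\varphi(u)=1+a-u-k/(u+a)$, and the payoff in Eq.~\eqref{eq:rep} equals $s(x_{i-1}-x_{i+1})+\frac\delta2(1-x_i)$. After dropping a constant common to the three strategies,
\begin{equation}
\begin{split}
f_i&=h(x_i)+s(x_{i-1}-x_{i+1}),\\
h(u)&=-\gamma u-\frac{k}{u+a}.
\end{split}
\label{eq:h}
\end{equation}
The terms in $s$ cancel in both $\sum_if_i$ and $\bar f$. For $V=x_1x_2x_3$ we therefore have
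\begin{equation}
Q\equiv\frac{\dd\ln V}{\dd t}=\sum_if_i-3\bar f=-3\sum_iv_i\,h(x_i),
\label{eq:Q}
\end{equation}
an identity that appears in Ref.~\cite{Kuperman2026} for $\delta=0$.

The terms in $s$ also cancel in the divergence. To see this, write $x_i=e^{\xi_i}/\sum_je^{\xi_j}$ and $\partial_i=\partial/\partial\xi_i$. Then $\partial_ix_i=x_i(1-x_i)$ and $\partial_ix_j=-x_ix_j$ for $j\ne i$, and $\partial_1+\partial_2=-\partial_3$ on functions of $\x$. In the chart $\xi_3=0$ the flow is $\dot\xi_i=f_i-f_3$ for $i=1,2$, with divergence
\begin{equation*}
\sum_{i=1}^3\partial_if_i=\sum_{i=1}^3x_i(1-x_i)h'(x_i).
\end{equation*}
Multiplying the area element by a positive weight adds the time derivative of its logarithm to the divergence. For any constant $c$, the divergence with respect to $V^{-c}\,\dd\xi_1\dd\xi_2$ is thus
\begin{equation}
D_c=\sum_i\big[x_i(1-x_i)h'(x_i)+3c\,v_i\,h(x_i)\big].
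\label{eq:Dc}
\end{equation}

At a Hopf point the Lyapunov coefficients can be read from $D_c$ (compare Ref.~\cite{GrauLlibre2015}). For $n=1$, and for $n=2$ when $\ell_1=0$,
\begin{equation}
D_c=d_n|z|^{2n}+O(|z|^{2n+1})\ \Longrightarrow\ \ell_n=\frac{d_n}{(2n+2)\,\omega}.
\label{eq:rule}
\end{equation}
Indeed, the divergence with respect to a given area element does not depend on the coordinates. In those of Eq.~\eqref{eq:nf} we still have $D_c=d_nr^{2n}+O(r^{2n+1})$, and the area element is $[1+O(r)]\,r\,\dd r\,\dd\theta$ up to a constant factor. The integral of $D_c$ over the disk $r\le R$ is $2\pi d_nR^{2n+2}/(2n+2)$, and the flux through its boundary is $2\pi\omega\ell_nR^{2n+2}$, both up to $O(R^{2n+3})$. The divergence theorem equates the two, which proves Eq.~\eqref{eq:rule}.

\section{Rock-paper-scissors}
\label{sec:rps}

\subsection{Hopf curve}
\label{sec:hopf}

Since $\sum_iv_i=0$, the mean fitness $\bar f=\sum_ix_ih(x_i)$ has no linear term at $\bar\x$. The linearized flow is $3\dot v_i=h'(\frac13)v_i+s(v_{i-1}-v_{i+1})$ or, by Eq.~\eqref{eq:z},
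\begin{equation}
3\dot z=\big(k/b^2-\gamma+\ii\sqrt3\,s\big)z.
\end{equation}
As $k/b^2=1+\delta_H/2$, this proves (i).

On the Hopf curve $k=\gamma b^2$, so that
\begin{equation*}
\begin{split}
h(\tfrac13+v)&=h(\tfrac13)-\frac{\gamma v^2}{b+v},\\
h'(\tfrac13+v)&=-\frac{\gamma v(2b+v)}{(b+v)^2}.
\end{split}
\end{equation*}
The constant $h(\frac13)$ drops out of Eq.~\eqref{eq:Dc}. With $9x_i(1-x_i)=2+3v_i-9v_i^2$ we obtain
\begin{equation*}
D_c=-\frac\gamma9\sum_i\frac{v_i\,P(v_i)}{(b+v_i)^2},
\end{equation*}
where
\begin{equation*}
\begin{split}
P(v)&=(2b+v)(2+3v-9v^2)+27c\,v^2(b+v)\\
&=4b+(6b+2)v+(3-18b+27cb)v^2\\
&\quad+(27c-9)v^3.
\end{split}
\end{equation*}
A multiple of $(b+v)^2$ in $P$ contributes nothing to $D_c$, again because $\sum_iv_i=0$. We use this freedom to remove the constant term, and we choose $c$ to remove the quadratic one. Specifically, for
\begin{equation*}
27c=9+E,\qquad E=9-\frac3b+\frac4{b^2}>0,
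\end{equation*}
the coefficient of $v^2$ in $P$ is $4/b$, and
\begin{equation}
P(v)=\frac4b\,(b+v)^2-6(1-b)\,v+Ev^3.
\end{equation}
Hence, throughout the interior of the simplex,
\begin{equation}
\boxed{\,D_c=\frac\gamma9\sum_i\frac{6(1-b)\,v_i^2-E\,v_i^4}{(b+v_i)^2}\,}
\label{eq:key}
\end{equation}

Both coefficients now follow from Eqs.~\eqref{eq:sums} and \eqref{eq:rule}. The first term of Eq.~\eqref{eq:key} gives $d_1=\gamma(1-b)/b^2$. For $b=1$ this term is absent, $E=10$, and $\gamma=k$, so the second gives $d_2=-\frac{10k}{9}\cdot\frac98=-\frac{5k}4$. Therefore
\begin{equation}
\ell_1=\frac{k(1-b)}{4\omega b^4},\qquad \ell_2\big|_{b=1}=-\frac{5k}{24\,\omega}.
\label{eq:both}
\end{equation}
These are Eqs.~\eqref{eq:l1} and \eqref{eq:l2}, since $b=1$ means $a=\frac23$, $k=\frac{10}9$, and $\delta_H=\frac29$.

It remains to check transversality. Let $\mu=(\delta_H-\delta)/6$ be the real part of the eigenvalues. A Hopf bifurcation with $\partial_\delta\mu\ne0$ is subcritical if $\ell_1>0$ and supercritical if $\ell_1<0$. A point with $\mu=\ell_1=0$ is a nondegenerate Bautin point if $\ell_2\ne0$ and the map $(a,\delta)\mapsto(\mu,\ell_1)$ is regular there~\cite{Kuznetsov2004}. Regularity holds at $B$ because $\partial_\delta\mu=-\frac16$ and $\ell_1$ has a simple zero along the curve $\mu=0$. This proves (ii).

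By Bautin's theorem (Sec.~8.3 of Ref.~\cite{Kuznetsov2004}), a curve of folds of cycles leaves such a point tangentially to the Hopf curve. For $\ell_2<0$ it does so on the subcritical side, and between the two curves a small unstable cycle lies inside a stable one.

\subsection{Heteroclinic cycle}

Close to the boundary, an orbit drifts inward or outward according to the sign of $\int Q\,\dd t$. By Eq.~\eqref{eq:Q}, at every vertex
\begin{equation}
Q(\mathbf e_i)=2[h(0)-h(1)]=\delta.
\label{eq:Qv}
\end{equation}
For $\delta\ne0$ the long stays near the vertices therefore decide the sign. For $\delta=0$ we may replace $h$ by $\varphi$ in Eq.~\eqref{eq:Q}, and on an edge
\begin{equation}
\begin{split}
Q&=(1-3u)\varphi(u)+(3u-2)\varphi(1-u)\\
&=u(1-u)\,\frac{1-a-6u(1-u)}{(u+a)(1+a-u)}.
\end{split}
\label{eq:Qe}
\end{equation}
Dividing by $\dot u=u(1-u)U(u)$ shows that $\int Q\,\dd t=\mathcal I$ along the edge. Appendix~\ref{app:het} justifies the passage to nearby orbits, which gives (iii).

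\subsection{Limit cycles}

Equation~\eqref{eq:hopf} implies $-2<\delta_H\le\frac14$, and $\delta_H$ has the sign of $a-\frac13$. All the cases of (iv) thus belong to the range
\begin{equation}
s\ge1\quad\text{and}\quad
\begin{cases}
-2<\delta\le0,\quad\text{or}\\
0<\delta\le\frac14,\ \ a>\frac13.
\end{cases}
\label{eq:range}
\end{equation}
In this range $U>0$, and every interior orbit other than $\bar\x$ keeps crossing the segment
\begin{equation*}
\Sigma=\{x_1=x_2,\ 0<x_3<\tfrac13\}
\end{equation*}
transversally (Appendix~\ref{app:ret}). We parametrize $\Sigma$ by $V$, which grows from $0$ at the boundary to $\frac1{27}$ at $\bar\x$. The return map $\Pi$ is then analytic and increasing on $(0,\frac1{27})$.

For $0<\delta<\delta_H$ both the boundary and $\bar\x$ repel, by (iii) and (i). The displacement $\Pi(V)-V$ is then positive near $0$ and negative near $\frac1{27}$. Being analytic, it has finitely many zeros in between, and at one of them it passes from positive to negative. That zero is a stable limit cycle. In the other two cases of (iv) both the boundary and $\bar\x$ attract, the signs are reversed, and we get an unstable limit cycle. This proves (iv).

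\section{Shared crowding}
\label{sec:crowd}

Reference~\cite{Kuperman2026} also considers a total density fixed at a fraction $\rho\in(0,1]$ of the carrying capacity, with a weight $\kappa\in[0,1]$ for the type-specific part of the crowding. The rate $\varphi$ is then replaced by
\begin{equation}
\Phi(u)=\frac{u\,[1-\rho+\kappa\rho(1-u)]}{u+\tilde a},\qquad\tilde a=\frac a\rho.
\end{equation}
We exclude $(\rho,\kappa)=(1,0)$, for which $\Phi=0$. The fitness has again the form~\eqref{eq:h}, with $\tilde a$ in place of $a$ and
\begin{equation*}
\gamma=\kappa\rho+\tfrac12\delta,\qquad k=\tilde a\,[1-\rho+\kappa\rho(1+\tilde a)]>0.
\end{equation*}
The derivation of Eq.~\eqref{eq:both} used only this form, so it holds with $b=\tilde a+\frac13$ on the Hopf curve $\gamma=k/b^2$. The bifurcation is subcritical for $a<2\rho/3$ and supercritical for $a>2\rho/3$, whatever the value of $\kappa$. At $a=2\rho/3$ there is a nondegenerate Bautin point with $\ell_2<0$.

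\section{Discussion}

The calculation is short because the rotating part of the game preserves both $V$ and the area $\dd\xi_1\dd\xi_2$. It thus disappears from every $D_c$, and what remains is one function of one variable, summed over the three strategies. The free exponent $c$ removes the cubic term at $B$, so that $\ell_2$ is as accessible as $\ell_1$. Equation~\eqref{eq:key} also carries global information. On the Hopf curve with $a\ge2/3$, the point $B$ included, $D_c$ is negative except at $\bar\x$, and the Bendixson-Dulac criterion excludes periodic orbits of any size.

Some features of the bifurcation diagram of Ref.~\cite{Kuperman2026} are presented there as numerical observations: the exact number of cycles in each region, the global course of the fold curve, and the position and uniqueness of the zero of $\mathcal I$ as a function of $a$. We have neither used nor proved them. The two-strategy games and the model with free density studied in that work are separate questions, which we have not addressed.

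\appendix

\section{Heteroclinic stability}
\label{app:het}

We use the argument given in Ref.~\cite{Kuperman2026} for $\delta=0$, in a form that covers every $\delta$. By Eq.~\eqref{eq:h},
\begin{equation}
\frac{\dd}{\dd t}\ln\frac{x_1}{x_2}=f_1-f_2=h(x_1)-h(x_2)+3s\,v_3.
\label{eq:diff}
\end{equation}
The flow is therefore transverse to $\Sigma$, including its endpoint on the boundary. Let $U>0$. An orbit that starts on $\Sigma$ with a small value of $V$ passes the saddle $\mathbf e_2$ and reaches the next cyclic copy of $\Sigma$ with a value $V'$, where $\ln(V'/V)=\int Q\,\dd t$. By symmetry, the later passages iterate the same map $V\mapsto V'$. The boundary thus attracts if this integral has a negative limit as $V\to0$, and repels if it has a positive one, infinite limits included.

Take $\epsilon$ so small that $\dot x_1\le-lx_1/2$ and $\dot x_3\ge wx_3/2$ in the box $x_1,x_3\le\epsilon$. As $V\to0$, the two pieces of the orbit outside the box have bounded duration and converge to pieces of the edges, while the time spent inside diverges.

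If $\delta\ne0$, Eq.~\eqref{eq:Qv} allows us to assume $|Q-\delta|\le|\delta|/2$ in the box. The integral then tends to infinity with the sign of $\delta$.

If $\delta=0$, we have $w=l$ and $|Q|\le L(x_1+x_3)$ for a constant $L$. The two differential inequalities bound the contribution of the box by $4L\epsilon/w$, uniformly in $V$. Letting first $V\to0$ and then $\epsilon\to0$, we find that the integral tends to that of $Q$ over the two half-edges adjacent to $\mathbf e_2$. By symmetry and Eq.~\eqref{eq:Qe}, this equals $\mathcal I$.

\section{Return map}
\label{app:ret}

We assume Eq.~\eqref{eq:range}, so that $s\ge1$ and $0<\gamma\le\frac98$.

The open edges contain no equilibria. By Eq.~\eqref{eq:diff},
\begin{equation*}
U=s+(1-2u)(\gamma-\eta),\qquad\eta=\frac{k}{k+u(1-u)}.
\end{equation*}
For $\delta\le0$, both $\gamma$ and $\eta$ lie in $(0,1]$. For $\delta>0$ we have $k>\frac49$, and both lie in $[\frac{16}{25},\frac98]$. In either case $|\gamma-\eta|<1$, and $U>0$.

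The only interior equilibrium is $\bar\x$. At any other interior point we may assume, by cyclic symmetry, that $|v_3|>0$ is the largest of the $|v_i|$. Then $v_1v_2\ge0$, whence $|x_1-x_2|\le|v_3|$. Call $p$ the larger and $q$ the smaller of $x_1,x_2$. If $p>q$,
\begin{equation*}
h(p)-h(q)=\frac{a(1+a)(p-q)}{(q+a)(p+a)}-\gamma(p-q).
\end{equation*}
The fraction is smaller than $(p-q)/p$, because $a<q+a$ and $(1+a)p\le p+a$. In turn, $(p-q)/p$ is at most $3(p-q)$ if $p\ge\frac13$, and at most $1-3q$ if $p\le\frac13$, and neither bound exceeds $3|v_3|$. Thus $h(p)-h(q)$ is the difference of two numbers in $(0,3|v_3|)$. It follows that $|h(x_1)-h(x_2)|<3s|v_3|$, which is also true for $p=q$, and Eq.~\eqref{eq:diff} gives $f_1\ne f_2$.

Finally, consider an interior orbit other than $\bar\x$. By the Poincar\'e-Bendixson theorem, its $\omega$-limit set is a periodic orbit or contains an equilibrium. A periodic orbit must enclose $\bar\x$, and so it crosses $\Sigma$. An orbit that comes arbitrarily close to $\bar\x$ turns around it, since the eigenvalues there are not real. An orbit that comes arbitrarily close to a vertex follows the heteroclinic cycle. In each case the orbit crosses $\Sigma$ at arbitrarily large times. The crossings are transversal by Eq.~\eqref{eq:diff}, so the return map is defined and analytic on all of $\Sigma$. It is increasing because planar orbits do not cross.

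\end{document}
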